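# Can planning be approximated better than by a single trajectory?

Claude

*Autonomous unpublished manuscript*

## Abstract

With deterministic dynamics, planning is maximum-a-posteriori (MAP) inference. When the dynamics toss $r$ fair coins, MAP inference still places the best exponential utility in an interval of width $(r\log 2)/\lambda$, where $\lambda$ is the risk parameter. How much of this interval can marginal inference, marginal MAP or determinization remove? In this work we show that, in the worst case over factored Markov decision processes, they remove almost none of it unless PSPACE equals the counting hierarchy. For all fixed $\lambda>0$ and $\delta\in(0,1)$, it is PSPACE-hard to tell whether the utility is at the top of the interval or within $r^\delta/\lambda$ of its bottom. This holds with binary entities and actions, two parents per entity, and horizon at most $r^{1+\delta}$. An equally sharp statement holds for additive rewards when each toss can be overridden at unit cost. Both results follow from a new form of IP = PSPACE: every language in PSPACE has a public-coin proof with $r$ coins in which a cheating prover succeeds on at most $2^{r^\delta}$ of the $2^r$ coin sequences. Such a proof remains sound with any source of coins of min-entropy at least $2r^\delta$.

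## 1 Introduction

Lázaro-Gredilla et al. (2024) showed that planning is a type of inference with its own entropy term. They ranked it against MAP inference, marginal MAP (MMAP) inference, marginal inference and determinization in hindsight, and found that stochasticity decides how adequate these substitutes are. In the absence of noise, MAP and MMAP are exact. This leaves a quantitative question. For a given total amount of noise, how well can planning be approximated by the other types of inference, if we may combine them freely and run them on any graphs we like?

In this work we answer this question for worst-case factored Markov decision processes (MDPs). The best single trajectory determines the utility up to the total entropy of the noise, divided by $\lambda$. We prove that improving this guarantee by any fixed fraction is PSPACE-hard. Under a standard complexity assumption, replanning does not help either. There are problems with $r$ fair coins whose goal can be reached with certainty, but on which a given polynomial-time agent with exact inference oracles succeeds with probability below $2^{-r+r^\delta}$. Guessing all the coins in advance achieves $2^{-r}$.

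The obstacle is that the usual interactive proofs for PSPACE waste almost all of their coins. One lucky round lets a cheating prover escape, so the exponent of the soundness error is a vanishing fraction of the number of coins. We construct a proof in which the prover has to be lucky in nearly every round.

## 2 Background

### 2.1 Factored MDPs and notation

We follow the notation of Lázaro-Gredilla et al. (2024). The state consists of $N_e$ entities, each drawn from a table indexed by its parents and the action. The initial state is known, the horizon is $T$, and $R(\mathbf x,\mathbf a)$ is the sum of local, time-dependent rewards. We call a factored MDP *simple* if its entities and actions are binary, its transition tables are stationary, and each transition or reward term reads at most two entities.

An MDP *has $r$ coins* if it is deterministic except at $r$ fixed time steps, at each of which one entity is set by an independent coin toss. Coins are fair unless stated otherwise. We write $\xi\in\{0,1\}^r$ for the tosses and $H=r\log 2$ for their entropy. For $\lambda>0$, the quantities of interest are

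$$
\begin{aligned}
F^{\rm MAP}_\lambda&=\tfrac1\lambda\log\max_{\mathbf x,\mathbf a}P(\mathbf x|\mathbf a)e^{\lambda R},&
F^{\rm MMAP}_\lambda&=\tfrac1\lambda\log\max_{\mathbf a}\mathbb E_\xi\, e^{\lambda R},\\
F^{\rm planning}_\lambda&=\tfrac1\lambda\log\max_{\pi}\mathbb E_\pi\, e^{\lambda R},&
F^{\rm det}_\lambda&=\tfrac1\lambda\log\mathbb E_\xi\max_{\mathbf a}e^{\lambda R}.
\end{aligned}
$$

The last one is determinization in hindsight. They satisfy

$$
F^{\rm MAP}_\lambda\le F^{\rm MMAP}_\lambda\le F^{\rm planning}_\lambda\le F^{\rm det}_\lambda\le F^{\rm MAP}_\lambda+H/\lambda. \tag{1}
$$

The first three inequalities appear in the cited work. For the last, every feasible trajectory has probability $2^{-r}$ given its actions, so the right-hand side is the largest feasible return. The subscript $0$ will denote the additive limit $\lambda\to0^+$.

### 2.2 Coin games

A *coin game* consists of a fixed schedule of one-bit moves, each made by the agent or by a coin toss, and a Boolean circuit of fan-in two that decides whether the transcript is won. All moves are public. The *size* of the game is the number of moves plus the number of gates.

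Let $W$ be the largest number of toss sequences won by a single deterministic strategy. With $r$ fair coins, the best winning probability is $W2^{-r}$. We define $W(h)$ in the same way for the game that remains after a partial transcript $h$. Thus $W(h)\in\{0,1\}$ at the end of the game, and

$$
W(h)=\max\{W(h0),W(h1)\}\ \text{ at an agent move},\qquad W(h)=W(h0)+W(h1)\ \text{ at a toss}. \tag{2}
$$

In variational terms, $\log W$ is the largest planning entropy of a distribution over won transcripts.

### 2.3 Inference as an oracle

The threshold versions of exact MAP, marginal and MMAP inference lie in NP, PP and $\mathrm{NP}^{\rm PP}$ (Park and Darwiche, 2004). These classes belong to the counting hierarchy $\mathrm{CH}=\mathrm{PP}\cup\mathrm{PP}^{\rm PP}\cup\cdots$, which also contains hindsight determinization, an average of MAP values. It is known that $\mathrm{CH}\subseteq\mathrm{PSPACE}$, and the inclusion is believed to be strict.

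We call an algorithm *inference-based* if it runs in randomized polynomial time with an oracle for a fixed language in CH. Such an algorithm can make polynomially many exact inference calls of all these types, on graphs of its own design, nested to any constant depth.

Our reductions start from the PSPACE-complete problem of deciding a quantified Boolean formula $\Psi=Q_1z_1\cdots Q_mz_m\,\varphi$, where $\varphi$ is a 3-CNF with $c$ clauses. We put $n=m(m+1)$ and let $N$ be an upper bound on $n$ and $3c$.

## 3 Methods

In this section we construct coin games with almost the largest possible gap, and then turn them into MDPs. Table 1 summarizes the outcome.

**Table 1.** The cost of placing $F^{\rm planning}_\lambda$ in an interval of a given width, for factored MDPs with $r$ fair coins and fixed $\lambda>0$, $\delta\in(0,1)$.

| Width $\times\,\lambda$ | Cost | Source |
|---|---|---|
| $H$ | one MAP query | Eq. (1) |
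| $H-\log K$ | NP optimization over $K$ trajectories | Lemma 1 |
| $H-r^\delta$ | **PSPACE-hard** | **Theorem 3** |
| $r^{1-\delta}$ | PSPACE-hard | IP = PSPACE with repetition |

### 3.1 Games in which nearly every coin counts

**Theorem 1 (Coin-optimal games).** Fix $\delta\in(0,1)$. Given $\Psi$, one can construct in polynomial time a coin game with $r\ge N$ coins and size at most $r^{1+\delta}$ such that

$$
\Psi\text{ true}\ \Rightarrow\ W=2^r,\qquad\qquad \Psi\text{ false}\ \Rightarrow\ W\le 2^{r^\delta}.
$$

The proof is in Appendices A and B. The classical protocol passes a claim down through $n$ levels of polynomials. At each level it replaces the old claim with a new one, and a lucky challenge can turn a false claim into a true one.

Our game never discards a claim. In every round, and at all levels at once, it merges all the claims made so far and derives new claims one level lower. All levels share the same challenge. A lucky challenge now only delays the descent of the falsehood, since the old false claim is still on the list. The agent loses after $n$ unlucky rounds, wherever they occur.

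This leaves fewer than $n$ challenges unconstrained. To constrain these too, we generate each challenge by playing a smaller copy of the same game.

If the size may be any polynomial, the bound on $W$ can be made polynomial in $r$ for each fixed formula.

**Theorem 2 (Polynomially many winning sequences).** Given $\Psi$ and any $r\ge1$, one can construct in time polynomial in $N$ and $r$ a game with $r$ coins such that $W=2^r$ if $\Psi$ is true, and $W\le(6Nr^2)^n$ if it is false.

See Appendix C for the proof.

### 3.2 Exponential utility

**Theorem 3 (Planning can be at either end).** Fix a rational $\lambda>0$ and $\delta\in(0,1)$. Consider simple factored MDPs with $r$ fair coins, rewards in $[0,1]$ and $N_e,T\le r^{1+\delta}$. It is PSPACE-hard to distinguish

$$
F^{\rm planning}_\lambda=F^{\rm MAP}_\lambda+H/\lambda
\qquad\text{from}\qquad
F^{\rm planning}_\lambda\le F^{\rm MAP}_\lambda+r^\delta/\lambda .
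$$

This holds even if $F^{\rm MAP}_\lambda$ is known and, in both cases, $F^{\rm MMAP}_\lambda\le F^{\rm MAP}_\lambda+(\log2)/\lambda$ and $F^{\rm det}_\lambda=F^{\rm MAP}_\lambda+H/\lambda$.

The proof is in Appendix D. On these instances MMAP is at the bottom of Eq. (1) and determinization is at the top. One of them is essentially correct, and deciding which is PSPACE-hard.

### 3.3 Additive rewards

Eq. (1) becomes vacuous as $\lambda\to0^+$, because a single toss can matter a great deal. A guarantee reappears if the effect of a toss can be undone.

Call an MDP with $r$ coins *repairable* if each toss is followed by an action that selects the value to be used in its place. The agent pays 1 if the two differ, and the toss has no other effect on the dynamics or rewards. Let $F^{\rm free}$ be the best return when these charges are waived, which is a deterministic planning problem. With fair coins every fixed action sequence pays $r/2$ on average, so

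$$
F^{\rm free}-r/2=F_0^{\rm MMAP}\le F_0^{\rm planning}\le F_0^{\rm det}\le F^{\rm free}. \tag{3}
$$

The lower end corresponds to computing a nominal plan and correcting every deviation from it.

**Theorem 4 (Additive rewards).** Fix $\delta\in(0,1)$ and a rational $p\in(0,\frac12]$. Consider simple repairable MDPs with $r$ coins that each show 1 with probability $p$, rewards in $[-1,1]$ and $N_e,T\le r^{1+\delta}$. It is PSPACE-hard to distinguish

$$
F_0^{\rm planning}=F^{\rm free}\qquad\text{from}\qquad F_0^{\rm planning}\le F^{\rm free}-pr+r^\delta .
$$

This holds even if $F^{\rm free}$ is known and, in both cases, $F_0^{\rm MMAP}=F^{\rm free}-pr$ and $F_0^{\rm det}=F^{\rm free}$.

See Appendix E for the proof. It is therefore hard to decide whether reacting to the environment saves all of the repair cost or almost none of it.

### 3.4 Interactive proofs with weak coins

**Corollary 1.** Fix $\delta\in(0,1)$. Every language in PSPACE has a public-coin interactive proof with polynomially many coins $r$, perfect completeness, and soundness error at most $2^{-r+r^\delta}$. If the coin sequence is instead drawn from any distribution of min-entropy at least $2r^\delta$, the error is at most $2^{-r^\delta}$.

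Indeed, the verifier plays the game of Theorem 1. A best prover may be taken deterministic, and it wins on at most $2^{r^\delta}$ sequences. Under min-entropy $k$, each has probability at most $2^{-k}$. No assumption is needed about where in the sequence the entropy lies. By Theorem 2, min-entropy $O(n\log(Nr))$ already suffices for constant error. For polynomial $r$, this is the order of the number of perfect coins in the classical protocol.

## 4 What the other types of inference can recover

### 4.1 Estimating the utility

**Corollary 2.** Fix a rational $\lambda>0$ and $\delta\in(0,1)$. Suppose that an inference-based algorithm, on every simple MDP with a large enough number $r$ of fair coins, outputs an interval of width at most $(H-r^\delta)/\lambda$ that contains $F_\lambda^{\rm planning}$ with probability at least $2/3$. Then $\mathrm{PSPACE}=\mathrm{CH}$.

A smaller improvement is possible. Call two feasible trajectories *compatible* if they first differ at a toss. Let $F_{\lambda,K}$ be $\frac1\lambda\log$ of the largest total weight $P(\mathbf x|\mathbf a)e^{\lambda R}$ of $K$ pairwise compatible trajectories. In particular, $F_{\lambda,1}=F^{\rm MAP}_\lambda$.

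**Lemma 1.** For an MDP with $r$ fair coins and $1\le K\le2^r$,

$$
F_{\lambda,K}\le F^{\rm planning}_\lambda\le F_{\lambda,K}+(H-\log K)/\lambda .
$$

In a game, $K+1$ compatible won transcripts likewise certify that $W>K$. Hence the exponent $r^\delta$ in Theorem 1 cannot be replaced by $O(\log r)$ unless $\mathrm{PSPACE}=\mathrm{NP}$. It cannot be replaced by $r^{o(1)}$ unless PSPACE has subexponential nondeterministic algorithms.

### 4.2 Replanning does not close the gap

An agent might estimate the utility poorly and still act well by repeating inference at every step. Call an MDP with a designated goal entity *surely solvable* if some policy makes that entity equal to 1 at time $T$ with probability one. With $r$ fair coins, the actions of any one successful trajectory then succeed with probability at least $2^{-r}$.

**Corollary 3.** Fix $\delta\in(0,1)$. Suppose that an agent reaches the goal with probability at least $2^{-r+r^\delta}$ on every surely solvable simple MDP with a large enough number $r$ of fair coins.

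1. If the agent is inference-based, then $\mathrm{PSPACE}=\mathrm{CH}$.
2. If its policy on each instance is a randomized circuit of polynomial size, however that circuit is found, then $\mathrm{PSPACE}=\mathrm{AM}$.

The proofs for this section are in Appendix F. The first case covers replanning with exact MAP, MMAP, marginal inference or hindsight, and with polynomially many iterations of value belief propagation.

## 5 Related work

Papadimitriou (1985) introduced games against nature and showed that they capture PSPACE. Mundhenk et al. (2000) classify the complexity of finite-horizon MDPs. Closest to our work, Condon et al. (1997) use interactive proofs to show that the value of stochastic satisfiability is PSPACE-hard to approximate within a factor exponential in a fixed power of the input size. Sequential repetition gives soundness error $2^{-r^{1-\delta}}$, which leaves open whether the interval of Eq. (1) can be narrowed to a vanishing fraction of its width.

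Bellare et al. (1993) reduce the error of a public-coin proof to $2^{-k}$ using $O(\ell+k)$ coins *per round*, where $\ell$ is the original number per round. Their transformation is generic and preserves the number of rounds, which then divides the exponent obtained per coin. Ours is algebraic and adds rounds. To our knowledge, an error exponent that is even a constant fraction of the total number of coins was not known for PSPACE. Goldreich and Håstad (1998) and Goldreich et al. (2002) study bounds on communication instead.

Sources of min-entropy $r^\delta$ suffice to simulate RP (Saks et al., 1998) and BPP (Andreev et al., 1999), and Corollary 1 is the counterpart for interactive proofs. Dodis et al. (2004) obtain sound interactive proofs from block sources, in which every block carries fresh entropy.

Several ingredients of our proof are classical. The polynomials come from Shamir (1992) and Shen (1992), arranged as a downward self-reducible family as in Trevisan and Vadhan (2007). Merging claims along a line or curve goes back to Lund et al. (1992) and Arora et al. (1998). Cutting a weak source into blocks in several ways is familiar from disperser constructions (Saks et al., 1998). What we add is the retention and repeated merging of all claims under shared challenges, and the recursive composition of the resulting game.

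On the algorithmic side, Yoon et al. (2008) plan by determinization in hindsight, and Xue et al. (2016) approximate MMAP within a constant factor using NP oracles. Theorem 3 rules out an analogue of the latter result for planning, even with the factor $2^{0.99r}$, unless $\mathrm{PSPACE}=\mathrm{BPP}^{\rm NP}$.

## 6 Discussion

The total entropy of the dynamics bounds the error of MAP inference as a substitute for planning. We have shown that, for worst-case factored MDPs, no other combination of the usual types of inference has an appreciably better bound in terms of this quantity, unless $\mathrm{PSPACE}=\mathrm{CH}$.

The hard instances are engineered and say nothing directly about benchmark problems. Their horizon also exceeds the number of coins by a factor of up to $r^\delta$, so the theorems do not cover binary actions with a fair toss at every step. Explaining the practical advantage of richer inference will require assumptions beyond the total amount of noise.

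## References

- Andreev, Clementi, Rolim and Trevisan (1999). Weak random sources, hitting sets, and BPP simulations. *SIAM J. Comput.*
- Arora, Lund, Motwani, Sudan and Szegedy (1998). Proof verification and the hardness of approximation problems. *J. ACM.*
- Babai and Moran (1988). Arthur–Merlin games: a randomized proof system, and a hierarchy of complexity classes. *JCSS.*
- Bellare, Goldreich and Goldwasser (1993). Randomness in interactive proofs. *Computational Complexity.*
- Cantor and Kaltofen (1991). On fast multiplication of polynomials over arbitrary algebras. *Acta Informatica.*
- Condon, Feigenbaum, Lund and Shor (1997). Random debaters and the hardness of approximating stochastic functions. *SIAM J. Comput.*
- Dodis, Ong, Prabhakaran and Sahai (2004). On the (im)possibility of cryptography with imperfect randomness. *FOCS.*
- Goldreich and Håstad (1998). On the complexity of interactive proofs with bounded communication. *Inf. Process. Lett.*
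- Goldreich, Vadhan and Wigderson (2002). On interactive proofs with a laconic prover. *Computational Complexity.*
- Goldwasser and Sipser (1986). Private coins versus public coins in interactive proof systems. *STOC.*
- Lázaro-Gredilla, Ku, Murphy and George (2024). What type of inference is planning? *NeurIPS*; arXiv:2406.17863.
- van Lint (1999). *Introduction to Coding Theory*, 3rd edition. Springer.
- Lund, Fortnow, Karloff and Nisan (1992). Algebraic methods for interactive proof systems. *J. ACM.*
- Mundhenk, Goldsmith, Lusena and Allender (2000). Complexity of finite-horizon Markov decision process problems. *J. ACM.*
- Papadimitriou (1985). Games against nature. *JCSS.*
- Park and Darwiche (2004). Complexity results and approximation strategies for MAP explanations. *JAIR.*
- Saks, Srinivasan and Zhou (1998). Explicit OR-dispersers with polylogarithmic degree. *J. ACM.*
- Shamir (1992). IP = PSPACE. *J. ACM.*
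- Shen (1992). IP = PSPACE: simplified proof. *J. ACM.*
- Trevisan and Vadhan (2007). Pseudorandomness and average-case complexity via uniform reductions. *Computational Complexity.*
- Xue, Li, Ermon, Gomes and Selman (2016). Solving marginal MAP problems with NP oracles and parity constraints. *NeurIPS*; arXiv:1610.02591.
- Yoon, Fern, Givan and Kambhampati (2008). Probabilistic planning via determinization in hindsight. *AAAI.*

## Appendix A: Construction of the basic game

### A.1 The polynomials

We work with polynomials in $z_1,\dots,z_m$ over a field $\mathbb F$. Reading each literal $l$ as $z_j$ or $1-z_j$, let

$$
f_0=\prod_{\text{clauses }C}\Big(1-\prod_{l\in C}(1-l)\Big).
$$

This polynomial agrees with $\varphi$ on $\{0,1\}^m$ and has degree at most $3c$. Writing $f^0,f^1$ for $f$ with $z_j$ set to $0,1$, define

$$
L_jf=(1-z_j)f^0+z_jf^1,\qquad \forall_jf=f^0f^1,\qquad \exists_jf=1-(1-f^0)(1-f^1).
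$$

For $j=m,\dots,1$ in turn, apply $L_1,\dots,L_m$ and then the operator for $Q_j$. These $n$ operations produce $f_1,\dots,f_n$.

The operator $L_j$ replaces each positive power of $z_j$ by $z_j$, so it preserves the values at Boolean points and does not increase the degree. Quantifiers are applied only to multilinear polynomials. They give degree at most $2m\le n$ and remove the dependence on their variable. Therefore:

- Every $f_i$ has total degree at most $N$.
- The polynomial $f_n$ is the constant 1 if $\Psi$ is true, and the constant 0 otherwise.
- For $i\ge1$ and all $z\in\mathbb F^m$,

$$
f_i(z)=\Phi_i\big(z,\,f_{i-1}(z^{i,0}),\,f_{i-1}(z^{i,1})\big). \tag{4}
$$

Here $z^{i,b}$ is $z$ with one coordinate, determined by $i$, set to $b$. Evaluating $\Phi_i$ takes $O(1)$ field operations.

### A.2 The rules

The basic game has $B$ rounds. Put $D=2BN$ and fix distinct elements $e_1,\dots,e_{2B}\in\mathbb F$.

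A *claim at level $i$* is a pair $(z,v)\in\mathbb F^m\times\mathbb F$. It is *false* if $f_i(z)\ne v$. Each level $i=0,\dots,n$ has a list $\mathcal C_i$ of claims. Initially $\mathcal C_n$ holds the claim $(\mathbf 0,1)$ and the other lists are empty. A round has three steps.

1. **Merge.** Consider each $i\ge1$ whose list is nonempty, with claims $(z^{(1)},v_1),\dots,(z^{(k)},v_k)$. Let $\gamma_i:\mathbb F\to\mathbb F^m$ be the polynomial curve of degree less than $k$ with $\gamma_i(e_j)=z^{(j)}$. The agent sends the coefficients of a univariate polynomial $g_i$ of degree at most $D$. We check that $g_i(e_j)=v_j$ for all $j\le k$.
2. **Challenge.** One element $u\in\mathbb F$ is revealed.
3. **Descend.** For each level $i$ treated in step 1, put $z=\gamma_i(u)$, using the curve from step 1. The agent sends $v^0,v^1$. We check that $g_i(u)=\Phi_i(z,v^0,v^1)$, and append $(z^{i,0},v^0)$ and $(z^{i,1},v^1)$ to $\mathcal C_{i-1}$.

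After the last round we check every claim in $\mathcal C_0$ by evaluating $f_0$. The agent wins if all checks pass.

Each list has at most $2B$ entries. The lengths of the lists depend only on the round, so the schedule of messages is fixed. Interpolation at the fixed points $e_j$ uses precomputed constants. For $B\ge N$, the number of transmitted field elements, additions, multiplications and comparisons is thus at most $B^{c_0}$, for an absolute constant $c_0$.

### A.3 Few challenges can be unpredictable

**Lemma 2.** If $\Psi$ is true, one strategy wins for all challenges. If $\Psi$ is false, each round has a set $\Lambda\subseteq\mathbb F$ of size at most $D$, determined by the play before its challenge, such that in every won play fewer than $n$ rounds have $u\notin\Lambda$.

*Proof.* If $\Psi$ is true, the agent sends $g_i=f_i\circ\gamma_i$, which has degree at most $D$, and the true values $v^0,v^1$. All claims are then true and all checks pass.

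Suppose $\Psi$ is false. At the start of a round, let $i$ be the lowest level holding a false claim. Initially $i=n$. Since claims are never removed, $i$ never increases.

If $i=0$ or a check in step 1 fails, the play is lost, and we put $\Lambda=\emptyset$. Otherwise $g_i$ and $f_i\circ\gamma_i$ differ at the point $e_j$ of a false claim. They are distinct polynomials of degree at most $D$, so

$$
\Lambda=\{u\in\mathbb F:\ g_i(u)=f_i(\gamma_i(u))\}
$$

has at most $D$ elements.

Suppose $u\notin\Lambda$ and the check in step 3 passes. Then $\Phi_i(z,v^0,v^1)\neq f_i(z)$. By Eq. (4), one of the two new claims at level $i-1$ is false, so the lowest false level decreases. After $n$ such rounds $\mathcal C_0$ would hold a false claim, and the final check would fail. ∎

## Appendix B: Proof of Theorem 1

Fix an integer $d\ge(c_0+3)/\delta$, and put $B=N^d$ and $r=B^d$. By increasing $N$ we may assume that $B$ exceeds any required constant depending on $d$.

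**Fields.** For $j=1,\dots,d$, let $w_j$ be the least number of the form $2\cdot3^a$ that is at least $B^j$. Then $w_j\le3B^j$. For such $w$, the polynomial $X^w+X^{w/2}+1$ is irreducible over $\mathrm{GF}(2)$ (van Lint, 1999). This gives an explicit field $\mathbb F_j$ whose elements are the $w_j$-bit strings, and $|\mathbb F_j|\ge2B$.

Binary polynomials of degree less than $w$ can be multiplied by explicit circuits of size $O(w\log^2w)$ (Cantor and Kaltofen, 1991). Reduction modulo the trinomial takes $O(w)$ gates. Each operation in $\mathbb F_j$ therefore costs at most $B^{j+1}$ gates.

**Composition.** We define a game $G_j$ with $B^j$ coins. The game $G_0$ is a single toss and is always won.

The game $G_j$ is the basic game over $\mathbb F_j$, with step 2 of each round carried out by playing a fresh copy of $G_{j-1}$ for the same formula. The $B^{j-1}$ tosses of this copy, padded with zeros, form the challenge. The agent wins $G_j$ if it wins the basic game and all $B$ copies. We output $G_d$.

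If $\Psi$ is true, Lemma 2 and induction give a strategy that wins every toss sequence.

**Counting.** Suppose $\Psi$ is false. Define $K_0=2$ and $K_j=(2D)^BK_{j-1}^n$. We show by induction that $W(G_j)\le K_j$.

Fix a deterministic strategy for $G_j$, and identify a toss sequence with its challenges $(u_1,\dots,u_B)$. For a won sequence, let $E$ be the set of rounds $s$ with $u_s\notin\Lambda_s$. By Lemma 2, $|E|<n$.

Fix $E$ and count the won sequences with this set, one round at a time. Given $u_1,\dots,u_{s-1}$, the strategy determines all moves before the $s$-th copy of $G_{j-1}$. It therefore determines $\Lambda_s$, and it induces a deterministic strategy in that copy.

- If $s\notin E$, then $u_s\in\Lambda_s$, which leaves at most $D$ choices.
- If $s\in E$, the induced strategy must win on $u_s$, which leaves at most $K_{j-1}$ choices.

Each $E$ thus contributes at most $D^BK_{j-1}^n$ sequences. There are at most $2^B$ sets $E$, which completes the induction. Using $n\ge2$, $n^d\le B$ and $D\le2B^2$, we get

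$$
\log_2K_d\le n^d\big(1+B\log_2(2D)\big)\le B\big(1+B\log_2(4B^2)\big)\le B^3\le r^\delta .
$$

**Size.** The game $G_d$ contains $B^{d-j}$ basic games over $\mathbb F_j$, each of size $O(B^{j+c_0+1})$. Summing over $j$ and taking the conjunction of all checks gives size at most $B^{d+c_0+2}\le r^{1+\delta}$. Since $r=N^{d^2}$, the construction takes polynomial time. ∎

## Appendix C: Proof of Theorem 2

We use an explicit field $\mathrm{GF}(2^w)$ as in Appendix B, with $r+1\le w\le3(r+1)$. The *code* of a toss prefix $\sigma$ is the string $1\sigma$, padded on the left with zeros. Distinct prefixes have distinct codes.

Play the basic game for $r$ rounds, with one toss per round and two changes. The challenge of round $t$ is the code of $\xi_1\cdots\xi_t$. Step 3 of round $t$ is performed with this challenge for the curves and polynomials of *every* round $s\le t$.

A list now has at most $r(r+1)\le2^w$ claims. We take that many points $e_j$ and put $D=r(r+1)N$. The size is polynomial, and the truthful strategy always wins if $\Psi$ is true.

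Suppose $\Psi$ is false and fix a deterministic strategy. The *rank* of a prefix $\sigma$ is the lowest level with a false claim after round $|\sigma|$. Let $M_i$ be the largest number of won completions of a prefix of rank at most $i$, or zero if there is no such prefix. Then $M_0=0$.

Consider a prefix $\sigma$ of rank $i\ge1$ and length less than $r$ that has a won completion. As in Lemma 2, the polynomial $g_i$ sent in the next round agrees with $f_i\circ\gamma_i$ on at most $D$ codes. Call the prefixes with these codes *lucky*.

At most $D$ completions of $\sigma$ are lucky. Any other won completion has a shortest prefix $\tau$ that is longer than $\sigma$ and not lucky. This $\tau$ extends either $\sigma$ or a lucky prefix by one bit, so there are at most $2D+2$ possibilities for it. In round $|\tau|$ the polynomial $g_i$ is tested at the code of $\tau$. By Eq. (4), $\tau$ has rank less than $i$. Hence

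$$
M_i\le D+(2D+2)M_{i-1},
$$

a bound that also covers prefixes of length $r$ and prefixes of lower rank. It follows that $M_i+1\le(2D+2)^i$. The empty prefix has rank $n$, and $2D+2\le6Nr^2$. ∎

## Appendix D: Proof of Theorem 3

Let $G$ be the game of Theorem 1 with parameter $\delta/2$ and $r$ large.

**Fixing the other types of inference.** We form a game $G'$ by adding agent moves. Before $G$ begins, the agent chooses a mode bit and announces an $r$-bit guess. After $G$ ends, it must repeat the $r$ tosses. It wins if the repetition is correct and either the mode is 0 and $G$ is won, or the mode is 1 and the guess was correct.

Then $W':=W(G')=\max\{W(G),1\}$. Every toss sequence can be won in hindsight, and a fixed sequence of agent moves wins on at most one toss sequence.

**The MDP.** Let $G'$ have $\ell$ moves and $S$ gates. We use three kinds of binary entities.

- Clocks $c_1,\dots,c_\ell$ start at $(1,0,\dots,0)$ and update by $c_1\leftarrow0$ and $c_{j+1}\leftarrow c_j$.
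- Register $j$ starts at 0 and keeps its value unless $c_j=1$. In that case it records the current action or a coin toss, according to who makes move $j$.
- Each gate has an entity, initially 0, that at every step evaluates the gate on the current values of its inputs.

This MDP is simple and has $r$ coins. Its state contains the transcript so far and is determined by it and the time, so policies correspond to strategies. From time $\ell+S+1$ on, the output entity indicates whether the game was won. We pay its value as the reward for $U=\lceil r/\lambda\rceil$ steps starting then, and pay nothing earlier. For large $r$ we have $N_e,T\le r^{1+\delta}$.

**The values.** Since every toss sequence can be won,

$$
F^{\rm MAP}_\lambda=U-H/\lambda,\qquad F^{\rm det}_\lambda=U .
$$

Our choice of $U$ gives $2^{-r}e^{\lambda U}\ge1$. A deterministic strategy that wins $k$ sequences therefore has

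$$
\mathbb E\,e^{\lambda R}\le k2^{-r}e^{\lambda U}+1\le(k+1)\,e^{\lambda F^{\rm MAP}_\lambda}.
$$

Taking $k\le1$ gives the bound on MMAP. If $\Psi$ is false, then $k\le2^{r^{\delta/2}}$, and $F_\lambda^{\rm planning}\le F_\lambda^{\rm MAP}+r^\delta/\lambda$. If $\Psi$ is true, then $F_\lambda^{\rm planning}=U$. ∎

## Appendix E: Proof of Theorem 4

Take $G'$ from Appendix D, with coins of bias $p$. After each toss $\xi_t$, insert an agent move $y_t$, and let the circuit read $y_t$ in place of $\xi_t$. Build the MDP as before, with $U=r$ and a one-time reward of $-1$ for each $t$ with $y_t\neq\xi_t$. It is simple and repairable, and satisfies the size bounds.

We have $F^{\rm free}=r$. In hindsight the agent can guess the tosses and never repair, so $F_0^{\rm det}=r$. Every fixed action sequence pays at least $pr$ on average. Guessing all zeros and repairing to zero wins at exactly this cost, so $F_0^{\rm MMAP}=r-pr$. If $\Psi$ is true, the agent can win without repairs and $F^{\rm planning}_0=r$.

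Let $h$ be a partial transcript of $G'$, with the repaired values in place of the tosses and $j$ tosses remaining. Let $J(h)$ be the least expected further loss, counting 1 per repair and $r$ for losing the game. Earlier raw tosses do not affect this quantity. If $W(h)=0$, then $J(h)\ge r$. We prove by backward induction that

$$
W(h)\ge1\quad\Longrightarrow\quad J(h)\ge pj-\log_2W(h). \tag{5}
$$

At a won transcript both sides are zero. At an agent move, each successor has a value of $W$ no larger than $W(h)$, by Eq. (2). Its loss is at least the right-hand side of Eq. (5), either by induction or because it is at least $r$.

At a toss, put $A=p(j-1)-\log_2W(h)$. In the same way, both successors have loss at least $A$. By Eq. (2), one successor $hy$ has $W(hy)\le W(h)/2$, and its loss is at least $A+1$. This follows from induction if $W(hy)\ge1$, and from $r\ge p(j-1)+1$ otherwise.

The agent's optimal response is a map from the toss to the repaired value. There are two cases.

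- The map is constant. The agent then pays for a repair with probability at least $p$.
- The map is a bijection. The agent then reaches the successor $hy$ with probability at least $p$.

In both cases $J(h)\ge A+p$, which is Eq. (5). If $\Psi$ is false, applying it to the empty transcript gives

$$
F_0^{\rm planning}\le r-pr+\log_2W'\le F^{\rm free}-pr+r^\delta. \qquad ∎
$$

## Appendix F: Proofs of the results of Section 4

**Proof of Corollary 2.** Use the instances of Theorem 3 with parameter $\delta/2$. A true formula gives the utility $U$. A false one gives a utility of at most $U-(H-r^{\delta/2})/\lambda$, and an interval of the stated width cannot contain both this utility and $U$. Testing whether the returned interval contains $U$ thus decides $\Psi$ with bounded error. Bounded-error polynomial time with an oracle in CH is contained in CH. ∎

**Proof of Lemma 1.** Pairwise compatible trajectories prescribe the same action after the same history, so they extend to a deterministic history-dependent policy. By backward induction, such policies do no better than Markov policies for the exponential utility. This gives the lower bound.

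An optimal deterministic policy has $2^r$ pairwise compatible trajectories. The $K$ heaviest carry at least a fraction $K2^{-r}$ of their total weight, which gives the upper bound. ∎

**Proof of Corollary 3.** Use the MDP of Appendix D, with the output entity as the goal. If $\Psi$ is true, it is surely solvable, so the agent succeeds with probability at least $2^{-r+r^\delta}$. If $\Psi$ is false, every policy succeeds with probability at most $2^{-r+r^{\delta/2}}$. For large $r$, these bounds differ by a factor greater than 4.

In the first case, simulate the agent with its polynomial time bound enforced. Comparing its success probability with a threshold between the two bounds is a PP computation relative to its oracle, so it lies in CH.

In the second case, a prover sends the policy circuit. Its success probability is proportional to the size of a set recognizable in polynomial time, namely the tosses and internal random bits on which it succeeds. The protocol of Goldwasser and Sipser (1986) certifies a lower bound on the size of such a set, up to a factor of 2, in a constant number of rounds. Constant-round public-coin proofs lie in AM (Babai and Moran, 1988), so $\mathrm{PSPACE}=\mathrm{AM}$. ∎
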